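# Certified Community Detection with Perturbation Size Linear in the Average Degree via Stable Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who inserts or deletes a few edges can split or merge the communities found in a graph. Randomized smoothing certifies individual answers against such attacks. It does not ensure that the certificates are large, or that the certified answers describe good communities. We give a polynomial-time method that ensures both, assuming only a lower bound on the average degree $d$.

If $d\ge L/\varepsilon^{12}$, the method outputs a partition in which, in expectation over a random seed, all but an $O(\varepsilon)$ fraction of the nodes are certified against any $L$ edge changes. The attacker may know the seed. The expected modularity is within $0.42084+O(\varepsilon)$ of the optimum, where $0.42084$ is the known additive guarantee of semidefinite rounding without robustness. We also prove that the linear dependence on $d$ is optimal, even with unlimited computation.

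Our main tool is a dimension-free stability inequality for regularized semidefinite programs. It also applies to every fixed constraint satisfaction problem. On instances with $n$ variables and at least a sufficiently large constant times $nL$ constraints, we attain the integrality gap of the basic semidefinite relaxation up to $\varepsilon$, while certifying each variable against $L$ changes with probability $1-\varepsilon$.

**Keywords:** Community Detection; Certified Robustness; Semidefinite Programming

## 1 Introduction

Community detection divides a graph into densely connected groups, commonly by maximizing modularity [20]. The graph is often shaped by the people being analyzed, and a few well-chosen edges can change the outcome [4, 25].

Jia, Wang, Cao, and Gong [12] introduced certified robustness for this problem. Using randomized smoothing, they certify the answer to the question of whether a given set of nodes lies in one community. They left three issues open: how to obtain actual communities, how much accuracy robustness costs, and what certified perturbation size one should expect. Later certificates for graphs [3, 8, 26] are likewise computed from an observed voting margin, which can be zero. Accuracy guarantees under attack are known for random graph models [10, 17].

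In this work, we address all three issues without a random graph model, measuring accuracy by modularity. The right scale turns out to be the average degree $d$. When $L/d$ tends to zero, we certify almost all nodes against $L$ edge changes, and the modularity lost relative to semidefinite rounding tends to zero. The rate does not depend on the number of nodes. At $L=4d$, no method can certify almost all nodes and guarantee nontrivial modularity.

Our certificate uses a known derandomized form of smoothing [16, 26]. We hash the edges into $8L$ subgraphs, label the nodes using each subgraph, and let the subgraphs vote. One edge change affects one vote.

However, voting helps only if the subgraphs agree. A graph can have many unrelated near-optimal partitions. On a thickened cycle, for instance, every rotation of a good partition is equally good. Our subgraphs share no edges and may have constant average degree, yet they must choose almost the same partition and the same names for its communities. Regularization is a natural way to break such ties. But the usual matrix regularizer, the von Neumann entropy, has range $\log n$, and a bound that pays for this range says nothing when $d\ll\log n$.

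To overcome this, we regularize by the trace of the $3/4$ power of a degree-weighted Gram matrix. The solution can still be very sensitive in some directions. We prove that these directions are few enough for the total squared sensitivity to be linear in $n$.

Our contributions are the following:

- We give a polynomial-time method that outputs a partition with deterministic certificates. When $d\ge L/\varepsilon^{12}$, it certifies an expected $1-O(\varepsilon)$ fraction of the nodes at size $L$ and loses $O(\varepsilon)$ modularity relative to rounding a near-optimal semidefinite solution.
- We prove that a certified size of order $d$ is the best possible.
- We prove a general stability inequality. Using it, we obtain certified algorithms for sufficiently dense instances of every fixed constraint satisfaction problem, with approximation guarantees that are optimal up to $\varepsilon$ under the Unique Games Conjecture.

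## 2 Background

### 2.1 Community Detection

Let $G=(V,E)$ be a simple graph with $V=[n]$ and $m\ge1$ edges. Write $d=2m/n$ and $\pi_u=\deg(u)/2m$. The modularity of a partition is

$$Q=\frac1m\sum_{uv\in E}\mathbb I(u\sim v)-\sum_{u,v\in V}\pi_u\pi_v\,\mathbb I(u\sim v),$$

where $u\sim v$ means that $u$ and $v$ share a community. We denote its maximum by $Q^*$.

A *correlation matrix* is the Gram matrix $X$ of unit vectors $v_1,\dots,v_n$. We use the concave relaxation

$$\widetilde Q(X)=\frac1m\sum_{uv\in E}X_{uv}-\sum_{u,v}\pi_u\pi_v\max(X_{uv},0),$$

whose maximum $\widetilde Q^*$ is at least $Q^*$. The *$k$-hyperplane rounding* of $X$ [7] draws independent standard Gaussian vectors $\xi_1,\dots,\xi_k$ and labels $u$ by the signs of $\langle\xi_1,v_u\rangle,\dots,\langle\xi_k,v_u\rangle$.

Building on [6], Kawase, Matsui, and Miyauchi [13] showed that hyperplane rounding of a closely related relaxation achieves expected modularity at least $Q^*-0.42084$. With a suitable $k$, it achieves modularity close to $1$ when $Q^*$ is close to $1$. We know of no better polynomial-time additive guarantee for general graphs.

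### 2.2 Attacks to Community Detection

A *flip* inserts or deletes one edge. Given victim nodes $\Gamma$, a *splitting attack* uses flips to separate them, and a *merging attack* uses flips to place them in one community [12].

Our method assigns each node a label or the symbol $\bot$. Nodes with equal labels form a community, and nodes assigned $\bot$ are singletons. A node is *certified at size $\ell$* if no set of at most $\ell$ flips changes what it is assigned. If all victims are certified at size $\ell$, then neither attack succeeds with $\ell$ flips.

The method uses a random seed, drawn independently of the clean graph. The attacker sees the seed, has unlimited computation, and may flip any pairs of nodes.

### 2.3 Randomized Smoothing

Randomized smoothing [5, 12] returns the most likely output of a base method on a noisy input. Partition aggregation [16, 26] instead hashes the input into disjoint parts and takes a vote. Under a random hash with $T$ values, each part is distributed as a sample that keeps every edge independently with probability $1/T$. The votes can be counted exactly, so the certificate has no failure probability.

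## 3 Certified Robustness

### 3.1 Smoothing a Stable Base Method

The parameters are an integer $L\ge1$, an accuracy $\varepsilon\in(0,1/2]$, and a distribution for the number of hyperplanes $k$, supported on integers in $[1,2/\varepsilon]$. They are fixed before the graph is read. Set $T=8L$.

**Seed.** The seed consists of the following independent choices:

- a uniform hash value $h(e)\in[T]$ and a uniform number $y_e\in[0,1]$ for each node pair $e$;
- the number $k$ and standard Gaussian vectors $\xi_1,\dots,\xi_k\in\mathbb R^n$;
- a uniform threshold $\theta\in\{4L+1,\dots,6L\}$.

Subgraph $j$ is represented by the vector $\tau^j$ with entries $\tau^j_e=y_e\,\mathbb I(e\in E,\ h(e)=j)$.

**Base method.** Let $\psi(x)=(x+\sqrt{x^2+\varepsilon^2})/2$, which is a smooth version of $\max(x,0)$. For node pairs $e=\{u,v\}$ and $e'$, define

$$\varphi_{ee'}(X)=X_{uv}-\frac14\sum_{i\in e,\ j\in e'}\psi(X_{ij}).$$

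Averaging this over $e,e'\in E$ gives a smooth version of $\widetilde Q$. Given a vector $\tau$, put

$$p_e=\frac{\tau_e^2}{1+|\tau|^2},\qquad \mu_u=1+n\sum_{(e,e'):\,u\in e\cup e'}p_ep_{e'},\qquad D=\operatorname{Diag}(\mu).$$

Let $X(\tau)$ be the correlation matrix that maximizes

$$\frac n\varepsilon\sum_{e,e'}p_ep_{e'}\varphi_{ee'}(X)+\frac43\operatorname{tr}\big(D^{1/2}XD^{1/2}\big)^{3/4}.\tag{1}$$

Let $v_u(\tau)$ be column $u$ of $(D^{1/2}X(\tau)D^{1/2})^{1/2}$, divided by $\sqrt{\mu_u}$. These are unit vectors with Gram matrix $X(\tau)$. The base label of $u$ is the sign pattern of $(\langle\xi_i,v_u(\tau)\rangle)_{i\le k}$.

**Smoothed method.** Run the base method on $\tau^1,\dots,\tau^T$, and let $c_u$ be the number of votes for the most frequent label of $u$. The output $\sigma_u$ is that label if $c_u\ge\theta$, and is $\bot$ otherwise. Define

$$L_u=\begin{cases}c_u-\theta,&c_u\ge\theta,\\ \theta-1-c_u,&c_u<\theta.\end{cases}\tag{2}$$

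### 3.2 Deriving Certified Perturbation Size

The first theorem is the standard voting certificate [16], combined with a random threshold of the kind used in replicable learning [11].

**Theorem 1 (Certified Perturbation Size).** *For every graph and every seed, each node $u$ is certified at size $L_u$. For every graph, node $u$, and integer $\ell\ge1$, we have $\Pr(L_u<\ell)\le\ell/L$.*

*Proof.* See Appendix C. ∎

A method that always outputs $\bot$ is also robust. Our main theorem shows that the certified labels are accurate.

**Theorem 2 (Accuracy of the Certified Communities).** *Let $G$ be any graph with $d\ge L/\varepsilon^{12}$. Jointly with the seed, one can define a random correlation matrix $X$, a $k$-hyperplane rounding $\sigma'$ of $X$, and a set $K\subseteq V$ such that*

$$\mathbb E\,\widetilde Q(X)\ge\widetilde Q^*-O(\varepsilon),\qquad \mathbb E\sum_{u\notin K}\Big(\frac1n+\pi_u\Big)=O(\varepsilon),$$

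*and every $u\in K$ has $\sigma_u=\sigma'_u$ and $L_u\ge L$. Moreover:*

*(a) If $k$ is drawn from a suitable fixed distribution on $\{2,3\}$, then*
$$\mathbb E\,Q(\sigma)\ge Q^*-0.42084-O(\varepsilon).$$

*(b) If $k=\lceil\log_2(1/\varepsilon)\rceil$, then*
$$\mathbb E\,Q(\sigma)\ge1-O\big(\log(1/\varepsilon)\sqrt{1-Q^*+\varepsilon}\big).$$

*All implied constants are absolute.*

*Proof.* See Appendix D. ∎

The next theorem shows that the dependence on $d$ cannot be improved.

**Theorem 3 (Tightness of the Scale).** *Consider any seeded method that outputs a partition, with no limit on its running time. Every $d$-regular graph with $d\ge1$ has a relabeling on which the expected modularity of the output is at most the expected fraction of node pairs that admit a merging attack with at most $4d$ flips.*

*Proof.* See Appendix E. ∎

We make three observations about these theorems.

- The certificates hold simultaneously. No attack with $L$ flips changes the partition induced on $K$, so every victim set inside $K$ is protected, whatever its size.
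- Theorem 2 compares the output with ordinary hyperplane rounding node by node, on every admissible graph. Parts (a) and (b) are two consequences of this comparison.
- Consider a union of many disjoint $(d+1)$-cliques. Our method achieves modularity close to $1$ with $L$ a small constant multiple of $d$. Any method that always certifies an expected $1-\varepsilon$ fraction of the nodes at size $4d$ has expected modularity at most $2\varepsilon$ on some relabeling.

### 3.3 Computing Certified Perturbation Size

Algorithm 1 computes the communities and their certificates together.

> **Algorithm 1: DetectAndCertify**
>
> **Input:** $G$, $L$, $\varepsilon$, and the seed. **Output:** $(\sigma_u,L_u)$ for every node $u$.
>
> 1. Form $\tau^1,\dots,\tau^{8L}$.
> 2. For each $j$, solve (1) for $\tau^j$ and compute the base labels.
> 3. For each $u$, count the votes and compare $c_u$ with $\theta$ to obtain $\sigma_u$.
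> 4. Return the labels and the sizes in (2).

**Proposition 1.** *Algorithm 1 has a finite-precision implementation that runs in time polynomial in $n$, $L$, and $1/\varepsilon$ and satisfies Theorems 1 and 2.*

*Proof.* See Appendix F. ∎

## 4 Extension to Constraint Satisfaction

The best polynomial-time approximation to modularity is not known. For constraint satisfaction problems it is known conditionally, and we show that certification preserves it.

Fix a finite family $\Lambda$ of payoff functions $P:[q]^r\to[0,1]$. A constraint applies one of them to $r$ distinct variables. An instance is a set $E$ of $m$ constraints on $n$ variables, and a flip inserts or deletes a constraint. Write $\operatorname{val}_E(\sigma)$ for the average payoff of an assignment, and $\operatorname{opt}(E)$ for its maximum.

Let $\operatorname{sdp}(E)\ge\operatorname{opt}(E)$ be the value of the basic semidefinite relaxation, recalled in Appendix G. Its integrality gap curve is

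$$S_\Lambda(c)=\inf\{\operatorname{opt}(I): I\text{ is a weighted instance with }\operatorname{sdp}(I)\ge c\}.$$

Raghavendra and Steurer [24] attain this curve in polynomial time up to any fixed error. Raghavendra [23] showed that improving on it by a constant is NP-hard under the Unique Games Conjecture.

**Theorem 4 (Certified Optimal Approximation).** *For every $\Lambda$ and $\varepsilon>0$, there are a constant $C$ and a seeded algorithm with the following properties. Given $L\ge1$, it runs in time polynomial in $n$ and $L$, and it outputs an assignment $\sigma$ together with a valid certified size for each variable. On every instance with $m\ge CnL$, each variable's certified size is at least $L$ with probability at least $1-\varepsilon$, and*

$$\mathbb E\operatorname{val}_E(\sigma)\ge S_\Lambda(\operatorname{sdp}(E)-\varepsilon)-\varepsilon.$$

*Proof.* See Appendix G. ∎

For example, on graphs whose average degree is at least a large constant times $L$, one obtains a $0.878$-approximate maximum cut in expectation [7]. Each node's side is certified against $L$ flips with probability $0.99$.

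## 5 Related Work

**Certified defenses.** Jia et al. [12] certify same-community queries for an arbitrary base method. Bojchevski et al. [3] adapt the smoothing noise to sparse graphs. Center smoothing [15] bounds the movement of a structured output in terms of how concentrated the base outputs are. Our hashing and voting follow partition aggregation [16] and its graph versions [8, 26], which are related to sample-and-aggregate [21]. Gosch et al. [8] identify the sparsity of the subgraphs as a main obstacle for this approach. Our contribution is a base method whose outputs on sparse subgraphs provably agree.

**Robust recovery.** Work on stochastic block models [10, 17] recovers a planted partition under much larger corruption budgets. It bounds the overall error under a generative model. We instead protect individual nodes in arbitrary graphs.

**Stable algorithms and sampling.** Sampling is known to preserve the optimal value of modularity [19] and of several relaxations [2], whereas we need it to preserve a particular solution. Peng and Yoshida [22] bound the average sensitivity of spectral clustering in terms of eigenvalue ratios. Lipschitz graph algorithms [14, 18] bound the expected change under a perturbation chosen independently of the seed, and [18] does so through regularization.

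The agreement between our subgraphs is a form of approximate replicability [9]. The learners in [9] average their predictions point by point, which does not preserve objectives that couple different nodes. Our regularizer belongs to the family used by Allen-Zhu, Liao, and Orecchia [1] for spectral sparsification. To our knowledge, the stability inequality in Appendix A is new. The projection and folding steps in Theorem 4 are due to [24].

## 6 Discussion and Limitations

Our results are asymptotic, and we report no experiments. We have not optimized the exponent $12$, and Theorem 2 gives no useful accuracy bound at single-digit average degrees. The constant in Theorem 4 is much larger still.

We design a specific base method, so we do not obtain the same guarantee for an arbitrary heuristic such as Louvain's method. We also measure accuracy by modularity, which need not reflect external ground-truth communities.

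Two questions remain open. The first is the optimal polynomial-time loss as a function of $L/d$. The second is whether each node can be efficiently certified at a size proportional to its own degree, with comparable accuracy.

## 7 Conclusion

On any graph of sufficiently large average degree, almost all nodes can be certified against a number of flips proportional to that degree, at an arbitrarily small cost relative to semidefinite rounding. This order is optimal. The proof rests on a dimension-free stability inequality, which gives an analogous certified algorithm for every fixed constraint satisfaction problem.

## References

[1] Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.

[2] B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. SODA, 2011.

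[3] A. Bojchevski, J. Gasteiger, and S. Günnemann. Efficient robustness certificates for discrete data. ICML, 2020.

[4] Y. Chen et al. Practical attacks against graph-based clustering. CCS, 2017.

[5] J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[6] T. Dinh, X. Li, and M. Thai. Network clustering via maximizing modularity. ICDM, 2015.

[7] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM, 1995.

[8] L. Gosch, X. Chen, Y. Scholten, and S. Günnemann. Certifying graph neural networks against label and structure poisoning. arXiv:2611.03350, 2026.

[9] M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

[10] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

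[11] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. STOC, 2022.

[12] J. Jia, B. Wang, X. Cao, and N. Z. Gong. Certified robustness of community detection against adversarial structural perturbation via randomized smoothing. WWW, 2020.

[13] Y. Kawase, T. Matsui, and A. Miyauchi. Additive approximation algorithms for modularity maximization. arXiv:1601.03316, 2016.

[14] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS, 2023.

[15] A. Kumar and T. Goldstein. Center smoothing: Certified robustness for networks with structured outputs. NeurIPS, 2021.

[16] A. Levine and S. Feizi. Deep partition aggregation. ICLR, 2021.

[17] A. Liu and A. Moitra. Minimax rates for robust community detection. FOCS, 2022.

[18] Q. Liu, G. Velegkas, Y. Yoshida, and F. Zhou. Pointwise Lipschitz continuous graph algorithms. arXiv:2405.08938, 2024.

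[19] C. McDiarmid and F. Skerman. Modularity and partially observed graphs. arXiv preprint, 2021.

[20] M. Newman and M. Girvan. Finding and evaluating community structure in networks. Physical Review E, 2004.

[21] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[22] P. Peng and Y. Yoshida. Average sensitivity of spectral clustering. KDD, 2020.

[23] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.

[24] P. Raghavendra and D. Steurer. How to round any CSP. FOCS, 2009.

[25] M. Waniek, T. Michalak, M. Wooldridge, and T. Rahwan. Hiding individuals and communities in a social network. Nature Human Behaviour, 2018.

[26] Z. Xia, H. Yang, B. Wang, and J. Jia. GNNCert: Deterministic certification of graph neural networks against adversarial perturbations. ICLR, 2024.

## A A Dimension-Free Stability Inequality

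We write $|\cdot|$ for the Euclidean norm of a vector, a matrix, or a family of matrices, and $\|\cdot\|$ for the operator norm. Fix $a,B\ge1$. The symbol $\lesssim$ hides factors that depend only on $a$.

A *term* $t$ has a nonempty scope $S_t\subseteq[N]$ of size at most $a$ and a concave $C^2$ function $\varphi_t$ on symmetric $S_t\times S_t$ matrices. It is *$B$-smooth* if $|\varphi_t|$, $|\nabla\varphi_t|$, and $\|\nabla^2\varphi_t\|$ are at most $B$ at every correlation matrix. We write $X_t$ for the principal submatrix of $X$ on $S_t$, and $t\ni u$ for $u\in S_t$. Local matrices are padded with zeros when needed.

Given finitely many terms and a real vector $s=(s_t)$, put

$$\mu_u=1+\sum_{t\ni u}s_t^2,\qquad D=\operatorname{Diag}(\mu),\qquad Y=D^{1/2}XD^{1/2}.$$

Consider maximizing, over $N\times N$ correlation matrices $X$,

$$\sum_ts_t^2\varphi_t(X_t)+\frac43\operatorname{tr}Y^{3/4}.\tag{3}$$

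**Lemma 1.** *If all terms are $B$-smooth, then (3) has a unique maximizer. The corresponding matrix $W=Y^{1/2}$ is a $C^1$ function of $s$, and*

$$\sum_t\Big|\frac{\partial W}{\partial s_t}\Big|^2\lesssim B^4\operatorname{tr}D.$$

*Proof.* **Step 1: regularity.** The objective is continuous and strictly concave on a compact convex set, so it has a unique maximizer $X$.

Suppose $X$ is singular, and replace it by $(1-\gamma)X+\gamma I$. Each eigenvalue $\lambda$ of $Y$ becomes at least $(1-\gamma)\lambda+\gamma$. The objective therefore increases by at least $\gamma^{3/4}-O(\gamma)$, which is positive for small $\gamma$. Hence $X$ is positive definite.

Let $R=Y^{1/4}$ and $M=R^{-1}$. The gradient of the regularizer with respect to $Y$ is $M$. Along any differentiable path of positive definite matrices,

$$\dot Y=-\sum_{j=1}^4R^j\dot MR^{5-j},\qquad \dot W=-R\dot MR^2-R^2\dot MR.\tag{4}$$

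In an eigenbasis of $R$, the first identity multiplies each entry of $-\dot M$ by a number in $(0,4\|R\|^5]$. Thus

$$-\langle\dot M,\dot Y\rangle\ge\frac{|\dot Y|^2}{4\|Y\|^{5/4}}.\tag{5}$$

So the Hessian of (3) in $X$ is negative definite. The implicit function theorem gives a local $C^1$ branch of stationary points on the affine space of matrices with unit diagonal. By concavity, these points are the maximizers.

**Step 2: a bound on $M$.** Put $g_t=\nabla\varphi_t(X_t)$. Stationarity says that, for some diagonal matrix $\Delta$,

$$M=\Delta-F,\qquad F=D^{-1/2}\Big(\sum_ts_t^2g_t\Big)D^{-1/2}.\tag{6}$$

For every vector $x$,

$$|x^\top Fx|\le B\sum_ts_t^2\sum_{u\in S_t}x_u^2/\mu_u\le B|x|^2.$$

Multiply (6) by $Y$ and take a diagonal entry. Since $Y_{uu}=\mu_u$, Jensen's inequality gives

$$\Delta_{uu}\mu_u=(Y^{3/4})_{uu}+\sum_{t\ni u}s_t^2(g_tX)_{uu}\le\mu_u^{3/4}+\sqrt a\,B\mu_u.$$

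Hence $\Delta_{uu}\lesssim B$. As $M$ is positive definite, it follows that

$$\|M\|\lesssim B.\tag{7}$$

**Step 3: coordinates for $\dot M$.** For $\alpha\in\mathbb R^N$ and a family $A=(A_t)$ of symmetric local matrices, define

$$\mathcal L(\alpha,A)=\operatorname{Diag}\big(\alpha_u/\sqrt{\mu_u}\big)-D^{-1/2}\Big(\sum_ts_tA_t\Big)D^{-1/2}.$$

The matrix $U=WD^{-1/2}$ has unit columns $v_u$. We claim that

$$|W\mathcal L(\alpha,0)|=|\alpha|,\qquad |W\mathcal L(0,A)|\le\sqrt a\,|A|.\tag{8}$$

The equality is immediate. For the inequality, column $u$ of $W\mathcal L(0,A)$ is

$$-\mu_u^{-1/2}\sum_{t\ni u}s_t\sum_{i\in S_t}(A_t)_{iu}v_i.$$

By Cauchy–Schwarz, its squared norm is at most $a\sum_{t\ni u}\sum_i(A_t)_{iu}^2$. Summing over $u$ proves the claim.

Next, let $\mathcal C(\alpha,A)=W\mathcal L(\alpha,A)W$. The $u$th coordinate vector of $\alpha$ has an image of squared norm $\mu_u$. A unit matrix $A_t$ has image $-s_tUA_tU^\top$, of squared norm at most $a^2s_t^2$. Each term contributes at most $a^2$ basis vectors, and $\sum_ts_t^2\le\operatorname{tr}D$. Therefore the Hilbert–Schmidt norm of $\mathcal C$ satisfies

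$$\|\mathcal C\|_{\rm HS}^2\lesssim\operatorname{tr}D.\tag{9}$$

**Step 4: an estimate in each direction.** From now on, dots denote derivatives as $s$ moves in a direction $z$. Put $\rho=|\dot W|$. In an eigenbasis of $R$, with eigenvalues $\lambda_i$, define

$$P_j=\operatorname{tr}(R^4\dot MR^j\dot M)=\sum_{i,l}\lambda_i^4\lambda_l^j\dot M_{il}^2.$$

By (4), (7), and Hölder's inequality,

$$P_1\le-\langle\dot M,\dot Y\rangle,\qquad \rho^2\le4P_2,\qquad P_j\lesssim BP_{j+1},\qquad P_2^3\le P_1^2P_4.\tag{10}$$

Let $J=\operatorname{Diag}(\dot\mu_u/2\mu_u)$. Since $\dot\mu_u=2\sum_{t\ni u}s_tz_t$, Cauchy–Schwarz gives

$$\sum_ts_t^2|J_t|^2\le\frac14\sum_u\frac{\dot\mu_u^2}{\mu_u}\le a|z|^2.\tag{11}$$

Differentiating (6) gives $\dot M=\mathcal L(\alpha,A)$, where $\alpha_u=\sqrt{\mu_u}\,\dot\Delta_{uu}$ and $A=A^0+A^1$, with

$$A^0_t=2z_tg_t-s_t(J_tg_t+g_tJ_t),\qquad A^1_t=s_t\nabla^2\varphi_t(X_t)[\dot X_t].$$

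By (11), $|A^0|\lesssim B|z|$. Now define

$$Z_t=s_t\big(D^{-1/2}\dot YD^{-1/2}\big)_t=s_t\dot X_t+Z^0_t,\qquad Z^0_t=s_t(J_tX_t+X_tJ_t).$$

Again by (11), $|Z^0|\lesssim|z|$. Moreover, $D^{-1/2}\dot YD^{-1/2}$ is the sum of $U^\top\dot WD^{-1/2}$ and its transpose. Writing $\dot W_{\cdot u}$ for column $u$ of $\dot W$, we get

$$|Z|^2\le4a\sum_ts_t^2\sum_{u\in S_t}\frac{|\dot W_{\cdot u}|^2}{\mu_u}\le4a\rho^2.$$

Since $\dot Y_{uu}=\dot\mu_u$,

$$-\langle\dot M,\dot Y\rangle=-\sum_u\frac{\alpha_u\dot\mu_u}{\sqrt{\mu_u}}+\langle A^0,Z\rangle+\langle A^1,Z^0\rangle+\sum_t\langle A^1_t,s_t\dot X_t\rangle.$$

Each Hessian has its eigenvalues in $[-B,0]$, so the last sum is at most $-|A^1|^2/B$. Set $H=P_1+|A^1|^2/B$. The preceding bounds give

$$H\lesssim|z|\big(|\alpha|+B\rho+|A^1|\big).$$

We also have $|A^1|\le\sqrt{BH}$ and $|W\dot M|^2=P_0\lesssim BH$. Thus (8) yields

$$|\alpha|\le|W\dot M|+\sqrt a\,|A|\lesssim\sqrt{BH}+B|z|.$$

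Combining the last two displays gives $H\lesssim|z|\sqrt{BH}+B|z|(|z|+\rho)$. Solving this inequality, we conclude that

$$P_1\le H\lesssim B|z|(|z|+\rho),\qquad |\alpha|^2+|A|^2\lesssim B^2|z|(|z|+\rho).\tag{12}$$

**Step 5: summing over directions.** Choose an orthonormal basis of right singular vectors of the linear map $z\mapsto\dot W$. Let $\mathcal B_0$ contain those with singular value at most $1$. For $\ell\ge1$, let $\mathcal B_\ell$ contain those with singular value in $(2^{\ell-1},2^\ell]$.

On the span of $\mathcal B_\ell$ we have $\rho\le2^\ell|z|$. By (12), the linear map $z\mapsto(\alpha,A)$ has squared operator norm $\lesssim B^22^\ell$ on this span. Since $P_4=|\mathcal C(\alpha,A)|^2$, inequality (9) gives

$$\sum_{z\in\mathcal B_\ell}P_4(z)\lesssim B^22^\ell\operatorname{tr}D.\tag{13}$$

For $z\in\mathcal B_0$, (10) gives $\rho^2\lesssim B^2P_4$. For $z\in\mathcal B_\ell$ with $\ell\ge1$, (10) and (12) give

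$$\rho^6\lesssim P_1^2P_4\lesssim B^2\rho^2P_4.$$

In both cases, $\rho^2\lesssim B^24^{-\ell}P_4$. By (13), the squared singular values in $\mathcal B_\ell$ sum to $\lesssim B^42^{-\ell}\operatorname{tr}D$. Summing over $\ell$ proves the lemma. ∎

## B Independent Samples Give Nearby Solutions

We use a setting that covers both edges and constraints. There is a finite universe of *items*, and each item $e$ has a nonempty scope $S_e\subseteq[N]$ of size at most $a/2$. Each ordered pair of items has a $B$-smooth term $\varphi_{ee'}$ with scope $S_e\cup S_{e'}$.

For a set $E$ of $m$ items, let $\deg(u)$ count the items of $E$ whose scope contains $u$. A *sample* $\tau$ is zero outside $E$ and has independent coordinates on $E$. Each of these is uniform on $[0,1]$ with probability $1/T$ and zero otherwise. Put $b=\tau/\sqrt{1+|\tau|^2}$ and $p_e=b_e^2$, and define

$$\Phi_\tau(X)=\sum_{e,e'}p_ep_{e'}\varphi_{ee'}(X),\qquad \Phi_E(X)=\frac1{m^2}\sum_{e,e'\in E}\varphi_{ee'}(X).$$

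For $\varepsilon\in(0,1]$, apply (3) with terms $\varphi_{ee'}/\varepsilon$ and $s=\sqrt N\,b\otimes b$. This defines $X(\tau)$, $W(\tau)$, $\mu(\tau)$, and the unit vectors $v_u(\tau)$. Program (1) is a special case. Since $|b|\le1$, we always have $\operatorname{tr}D\le(1+a)N$.

**Lemma 2.** *Suppose $\delta=NT/m\le1/100$, and let $\tau,\tau'$ be independent samples. Then*

$$\sum_u\Big(\frac1N+\frac{\deg(u)}{2m}\Big)\mathbb E|v_u(\tau)-v_u(\tau')|^2\lesssim(B/\varepsilon)^4\delta,\tag{14}$$

$$\max_X\Phi_E(X)-\mathbb E\,\Phi_E(X(\tau'))\lesssim\varepsilon+B^3\varepsilon^{-2}\sqrt\delta.\tag{15}$$

*Proof.* **Variance of $W$.** For any $C^1$ function $f$ of one coordinate $\tau_e$ with $e\in E$,

$$\operatorname{Var}f(\tau_e)\le\frac1T\int_0^1(f(x)-f(0))^2\,dx\le\frac1T\int_0^1f'(x)^2\,dx\le\mathbb Ef'(\tau_e)^2.$$

Applying the Efron–Stein inequality to each entry of $W$ gives

$$\mathbb E|W(\tau)-W(\tau')|^2\le2\,\mathbb E\sum_{e\in E}|\partial W/\partial\tau_e|^2.$$

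The derivative of $\tau\mapsto b$ is $(I-bb^\top)/\sqrt{1+|\tau|^2}$. Hence the derivative of $\tau\mapsto s$ has squared operator norm at most $4N/(1+|\tau|^2)$.

The variable $|\tau|^2$ has mean $m/(3T)$ and variance at most its mean. Applying Chebyshev's inequality at half the mean gives

$$\zeta:=\mathbb E\frac1{1+|\tau|^2}\le\frac{18T}m.$$

Lemma 1 and the chain rule now give $\mathbb E|W(\tau)-W(\tau')|^2\lesssim(B/\varepsilon)^4N\delta$.

Nonzero vectors $x,y$ satisfy $|x|\cdot\big|x/|x|-y/|y|\big|\le2|x-y|$. Applying this to the columns of $W(\tau)$ and $W(\tau')$ yields

$$\mathbb E\sum_u\frac{\mu_u(\tau)}N|v_u(\tau)-v_u(\tau')|^2\lesssim(B/\varepsilon)^4\delta.\tag{16}$$

**Proof of (14).** Take a third independent sample $\tau''$. We have

$$|v_u(\tau)-v_u(\tau')|^2\le2|v_u(\tau)-v_u(\tau'')|^2+2|v_u(\tau')-v_u(\tau'')|^2.$$

Multiply by $\mu_u(\tau'')/N$, sum over $u$, and apply (16). By independence, this proves (14) with the weights $\mathbb E\mu_u/N$.

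It remains to bound these weights from below. Let $\bar p=\sum_ep_e=1-1/(1+|\tau|^2)$. Then $\mathbb E\bar p^2\ge1-2\zeta\ge1/2$. By symmetry, $\mathbb E[p_e\bar p]=\mathbb E\bar p^2/m$ for each $e\in E$. Therefore $\mathbb E\mu_u/N\ge1/N+\deg(u)/2m$.

**Proof of (15).** By symmetry, $\mathbb Ep_ep_{e'}$ is the same for all distinct $e,e'\in E$. The sum over all pairs lies in $[1-2\zeta,1]$, and the pairs with $e=e'$ contribute at most $\zeta$. Consequently $\sum_{e,e'\in E}|\mathbb Ep_ep_{e'}-m^{-2}|\lesssim T/m$. For every fixed correlation matrix $X$, this gives

$$|\mathbb E\Phi_\tau(X)-\Phi_E(X)|\lesssim B\delta.\tag{17}$$

Let $X^*$ maximize $\Phi_E$. The regularizer lies between $0$ and $\frac43\operatorname{tr}D\lesssim N$. Optimality of $X(\tau)$ therefore gives

$$\Phi_\tau(X^*)-\Phi_\tau(X(\tau))\lesssim\varepsilon.$$

The gradient bound gives

$$\Phi_\tau(X(\tau))-\Phi_\tau(X(\tau'))\lesssim B\sum_u\frac{\mu_u(\tau)}N|v_u(\tau)-v_u(\tau')|.$$

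By (16) and Cauchy–Schwarz, the right side has expectation $\lesssim B^3\varepsilon^{-2}\sqrt\delta$. Add the last two displays and take expectations. Both $X^*$ and $X(\tau')$ are independent of $\tau$, so (17) applies to each of them. This proves (15). ∎

## C Proof of Theorem 1

Fix the seed. The base labels of subgraph $j$ depend only on the edges with hash value $j$. Thus $\ell$ flips change at most $\ell$ of the votes for $u$.

Suppose $\ell\le L_u$. If $c_u\ge\theta$, the winning label keeps at least $\theta>T/2$ votes and remains the output. If $c_u<\theta$, every label still has at most $\theta-1$ votes, and the output remains $\bot$.

The threshold is independent of $c_u$. The event $L_u<\ell$ requires $c_u-\ell<\theta\le c_u+\ell$. This covers at most $2\ell$ of the $2L$ possible thresholds. ∎

## D Proof of Theorem 2

**The reference solution.** We have $0\le\psi(x)-\max(x,0)\le\varepsilon/2$, $0\le\psi'\le1$, and $0\le\psi''\le1/(2\varepsilon)$. Hence the terms in (1) are concave and $O(1/\varepsilon)$-smooth, and

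$$\widetilde Q-\varepsilon/2\le\Phi_E\le\widetilde Q.$$

Apply Lemma 2 with $N=n$, $a=4$, and $\delta=16L/d\le16\varepsilon^{12}<1/100$. Let $\tau'$ be a sample independent of the seed. Put $X=X(\tau')$, and let $\sigma'$ be its base labeling under the seed's hyperplanes. By (15), $\mathbb E\widetilde Q(X)\ge\widetilde Q^*-O(\varepsilon)$.

**Agreement of the votes.** For unit vectors $v,v'$, a standard Gaussian vector $\xi$, and any real number $x$,

$$\Pr\big(x\text{ separates }\langle\xi,v\rangle\text{ and }\langle\xi,v'\rangle\big)\le\frac{\arccos\langle v,v'\rangle}{\pi}\le\frac{|v-v'|}2.\tag{18}$$

To see this, project $\xi$ onto a plane containing $v$ and $v'$, and condition on the length of the projection. The events $\langle\xi,v\rangle>x$ and $\langle\xi,v'\rangle>x$ become two arcs that differ by a rotation through $\arccos\langle v,v'\rangle$.

Let $\beta_u$ be the fraction of subgraphs whose label for $u$ differs from $\sigma'_u$. Each $\tau^j$ is a sample independent of $\tau'$. By (14), (18), and Cauchy–Schwarz,

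$$\sum_u\Big(\frac1n+\pi_u\Big)\mathbb E\beta_u=O\big(\varepsilon^{-1}\sqrt{\varepsilon^{-8}\delta}\big)=O(\varepsilon).$$

Let $K=\{u:\beta_u\le1/8\}$. Markov's inequality gives the required bound on its complement. For $u\in K$, the label $\sigma'_u$ has at least $7L$ votes. Since $\theta\le6L$, we get $\sigma_u=\sigma'_u$ and $L_u\ge L$.

The two partitions agree on $K$. Each of the two sums defining modularity therefore differs by at most $2\sum_{u\notin K}\pi_u$, and so

$$\mathbb EQ(\sigma)\ge\mathbb EQ(\sigma')-O(\varepsilon).\tag{19}$$

**Rounding.** The rest follows the analysis in [13]. Given $X$ and $k$, nodes $u$ and $v$ receive the same label with probability $f_k(X_{uv})$, where $f_k(x)=(1-\arccos(x)/\pi)^k$. This function is increasing on $[-1,1]$ and convex on $[0,1]$, so $f_k(x)\le2^{-k}+\max(x,0)$. With $g_k(x)=x-f_k(x)+2^{-k}$, we obtain

$$\mathbb E[Q(\sigma')\mid X,k]\ge\widetilde Q(X)-\frac1m\sum_{uv\in E}g_k(X_{uv}).\tag{20}$$

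For (a), let $x_*=\cos((3-\sqrt5)\pi/4)$. Direct calculation gives

$$g_2(x_*)=g_3(x_*)=x_*-\frac{1+\sqrt5}8<0.42084,\qquad g_2'(x_*)>0>g_3'(x_*).$$

Choose $w\in(0,1)$ so that $wg_2+(1-w)g_3$ has derivative zero at $x_*$. Numerically, $w\approx0.549$. This mixture is concave on $[0,1]$, so it is below $0.42084$ there. On $[-1,0]$ it is at most $1/4$. Taking $k=2$ with probability $w$ and $k=3$ otherwise, (19) and (20) prove (a).

For (b), inequality (18) gives $g_k(x)\le k\sqrt{(1-x)/2}+\varepsilon$. Moreover, $\frac1m\sum_{uv\in E}(1-X_{uv})\le1-\widetilde Q(X)$. By (20) and Jensen's inequality,

$$\mathbb EQ(\sigma')\ge Q^*-O(\varepsilon)-k\sqrt{1-Q^*+O(\varepsilon)}.$$

Together with (19) and $1-Q^*\le\sqrt{1-Q^*}$, this proves (b). ∎

## E Proof of Theorem 3

Fix a $d$-regular graph $G_0$. Independently of the seed, choose a tuple $(G,u,w,v)$ uniformly subject to three conditions: $G$ is a relabeling of $G_0$, $(u,w)$ is an oriented edge of $G$, and $v\ne u$. By regularity, $(u,v)$ is a uniform pair of distinct nodes, independent of $G$.

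Obtain $G'$ by exchanging the names of $v$ and $w$. This takes at most $4d$ flips. The map $(G,u,w,v)\mapsto(G',u,v,w)$ is an involution on the set of tuples. Hence $G'$ has the same distribution as $G$, and $(u,v)$ is a uniform oriented edge of $G'$.

The expectation of the first sum in the modularity is therefore $\Pr(u\sim v\text{ on }G')$. The expectation of the second sum is

$$\frac1n+\Big(1-\frac1n\Big)\Pr(u\sim v\text{ on }G)\ge\Pr(u\sim v\text{ on }G).$$

It follows that

$$\mathbb EQ\le\Pr(u\sim v\text{ on }G'\text{ and }u\not\sim v\text{ on }G).$$

On this event, $G'$ is a successful merging attack on $\{u,v\}$. The claimed inequality thus holds on average over relabelings, and so it holds for at least one. ∎

## F Proof of Proposition 1

Program (1) maximizes an explicit concave function over correlation matrices. The ellipsoid method solves it to any inverse-polynomial accuracy in polynomial time. By (5) and $\|Y\|\le\operatorname{tr}D\le5n$, the objective is strongly concave with an inverse-polynomial modulus. The matrix square root is Hölder continuous. We can therefore compute the vectors $v_u(\tau^j)$ to any inverse-polynomial accuracy.

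By Lemma 1, the vectors are Lipschitz in $\tau$ with a polynomial constant. So we may also truncate the real numbers in the seed to polynomially many bits. Each exact projection $\langle\xi_i,v_u(\tau^j)\rangle$ is a standard Gaussian variable. By a union bound, sufficient precision makes all computed signs correct with probability at least $1-\varepsilon$. Taking $K=\emptyset$ on the remaining event preserves Theorem 2.

We use a deterministic solver whose only inputs are the parameters, the seed, and one subgraph. The proof of Theorem 1 then applies exactly, regardless of numerical error. ∎

## G Proof of Theorem 4

**The relaxation.** Use $N=qn+1$ unit vectors, indexed by $0$ and by the pairs $(i,c)\in[n]\times[q]$. The scope of a constraint consists of $0$ and the pairs belonging to its variables.

For $x\in[q]^r$, let $\chi(x)_0=1$, and let $\chi(x)_{i,c}$ be $1$ if $x_i=c$ and $-1$ otherwise. For a distribution $\nu$ on $[q]^r$, put $\mathcal M(\nu)=\mathbb E_\nu\chi\chi^\top$. The basic relaxation maximizes the average of $\mathbb E_{\nu_e}P_e$ over correlation matrices $X$ and distributions $\nu_e$, subject to $X_e=\mathcal M(\nu_e)$ for every constraint $e$. Replacing $v_{i,c}$ by $(v_0+v_{i,c})/2$ gives its usual form.

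We use the following qualitative form of the robustness theorem of Raghavendra and Steurer [24].

> For every $\Lambda$ and $\eta>0$, there is $\kappa>0$ with the following property. Suppose a weighted instance $I$ has a correlation matrix $X$ and distributions $\nu_e$ with $|X_e-\mathcal M(\nu_e)|\le\kappa$ for every constraint. Then $\operatorname{sdp}(I)$ is at least the weighted average of $\mathbb E_{\nu_e}P_e$, minus $\eta$.

The curve $S_\Lambda$ is nondecreasing. It is also convex, because both $\operatorname{opt}$ and $\operatorname{sdp}$ are linear under weighted disjoint unions.

Fix a small $\eta>0$ and its $\kappa$. Below, $O(\cdot)$ hides constants that depend only on $\Lambda$. Define

$$\phi_e(X_e)=\max_\nu\Big(\mathbb E_\nu P_e-\frac{|X_e-\mathcal M(\nu)|}{\eta\kappa}\Big).$$

This function is concave and $1/(\eta\kappa)$-Lipschitz. The maximum over $X$ of its average on $E$ is at least $\operatorname{sdp}(E)$.

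On correlation matrices, approximate $\phi_e$ within $\eta$ by a smooth concave function, such as a soft minimum of finitely many affine functions. Use this approximation as $\varphi_{ee'}$ for every $e'$. These terms are $B$-smooth for some $B=B(\Lambda,\eta)$. We apply the construction of Appendix B with accuracy $\eta$.

**Types.** Given a unit vector $v$, take $k$ Gaussian projections and round each one with a fixed step function that has finitely many steps and nonzero values. Normalize the result to a unit vector $\widehat v\in\mathbb R^k$.

By Chebyshev's inequality, taking $k$ large and the step function close to the identity in Gaussian $L^2$ makes $\mathbb E|\langle\widehat v,\widehat v'\rangle-\langle v,v'\rangle|$ arbitrarily small, uniformly over unit vectors $v,v'$. Choose them so that each local Gram matrix changes by at most $\eta^2\kappa$ in expected norm.

The seed also gives each variable an independent uniform color from $\lceil r^2/\eta\rceil$ colors. The *type* of variable $i$ consists of its color and $(\widehat v_{i,c})_{c\in[q]}$. A *rule* is a map from types to $[q]$. The set $\mathcal F$ of rules is finite and depends only on $\Lambda$ and $\eta$.

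**Algorithm and certificate.** Hash and weight the constraints into $T$ groups as in Section 3.1, where $T$ is a multiple of $8$. Compute the types $\omega^j$ from each group $j$, using the same Gaussian vectors for all groups. Vote on each variable's type, with a uniform integer threshold in $(T/2,3T/4]$. Appendix C gives valid sizes $L_i$ with $\Pr(L_i<L)\le8L/T$.

Give each rule $f$ the score

$$\frac1T\sum_j\operatorname{val}_E(f\circ\omega^j)+\gamma_f,$$

where the $\gamma_f$ are independent uniform numbers in $[0,\eta]$ from the seed. Apply the highest-scoring rule to the voted types, and assign a fixed value to variables whose vote is $\bot$. On the empty instance, take $\operatorname{val}=0$ and report certified size zero.

With $\ell$ flips, at most $\ell$ groups change, and the value of any fixed assignment changes by at most $\ell/m$. Hence the selected rule is unchanged if the gap between the top two scores exceeds $2\ell(1/T+1/m)$. Let $L_0$ be the largest such $\ell$, or zero if there is none. We report $\min(L_i,L_0)$ for variable $i$.

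A union bound over pairs of rules shows that the gap is at most $x$ with probability at most $|\mathcal F|^2x/\eta$. Thus, when $m\ge T$,

$$\Pr(\min(L_i,L_0)<L)\le\frac{8L}T+\frac{4|\mathcal F|^2L}{\eta T}.$$

Choose $T$ to be a large enough constant multiple of $L$ that this is at most $\varepsilon$. The running time is polynomial, by the argument of Appendix F.

**Accuracy.** Taking $C$ large makes $\delta=NT/m$ as small as we wish and ensures $m\ge T$. Let $\omega'$ be the types computed from an independent sample $\tau'$, with the same colors and Gaussian vectors.

Each type is determined by its color and a bounded number of threshold comparisons. By (14) and (18), for sufficiently small $\delta$ and every $j$,

$$\mathbb E\sum_i\frac{\deg(i)}m\,\mathbb I(\omega^j_i\ne\omega'_i)\le\eta.$$

The sum inside the expectation bounds $|\operatorname{val}_E(f\circ\omega^j)-\operatorname{val}_E(f\circ\omega')|$ for all rules simultaneously. By the Markov argument in Appendix D, the voted types satisfy the same bound with $8\eta$. Therefore

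$$\mathbb E\operatorname{val}_E(\sigma)\ge\mathbb E\max_f\operatorname{val}_E(f\circ\omega')-O(\eta).\tag{21}$$

Let $\widehat X$ be the Gram matrix of the rounded vectors from $\tau'$. By (15) and our choice of projection, the average of $\phi_e(\widehat X_e)$ has expectation at least $\operatorname{sdp}(E)-O(\eta)$.

Let $\nu_e$ attain the maximum defining $\phi_e(\widehat X_e)$, and let $\bar c$ be the average of $\mathbb E_{\nu_e}P_e$. Since payoffs lie in $[0,1]$, it follows that

$$\mathbb E\bar c\ge\operatorname{sdp}(E)-O(\eta),\qquad \mathbb E\frac1m\sum_{e\in E}|\widehat X_e-\mathcal M(\nu_e)|=O(\eta\kappa).$$

Call a constraint *bad* if $|\widehat X_e-\mathcal M(\nu_e)|>\kappa$ or two of its variables have the same color. The fraction $\beta$ of bad constraints satisfies $\mathbb E\beta=O(\eta)$.

If $\beta<1$, discard the bad constraints and identify variables of the same type. The result is a weighted instance whose constraints still have distinct variables. Its variables inherit the vectors recorded in their types. By the robustness theorem, its relaxation has value at least $\bar c-\beta-\eta$. Every assignment to this instance extends to a rule, so

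$$\max_f\operatorname{val}_E(f\circ\omega')\ge S_\Lambda(\bar c-\beta-\eta)-\beta.$$

This also holds when $\beta=1$, because the right side is then nonpositive. Jensen's inequality and (21) now give

$$\mathbb E\operatorname{val}_E(\sigma)\ge S_\Lambda(\operatorname{sdp}(E)-O(\eta))-O(\eta).$$

Taking $\eta$ to be a small enough multiple of $\varepsilon$ completes the proof. ∎
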